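\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}_\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tnu}{\tilde\nu}
\newcommand{\TV}{d_{\mathrm{TV}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The exact minimax risk for tail dependence at the latent nodes of a tree-structured max-stable distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree-structured max-stable distribution is specified by one bivariate distribution per edge. Asenova, Mazo and Segers showed that Hüsler--Reiss edges are identifiable in the presence of latent variables exactly when all latent nodes have degree at least three, and they estimated tail dependence at those nodes at a parametric rate. We determine what remains possible without the Hüsler--Reiss assumption. Suppose that the tree is known and meets the degree criterion, that the tail dependence coefficients of the edges are bounded away from zero, and that the data approach their max-stable attractor at a polynomial rate. For any two nodes of which at least one is latent, the minimax absolute error in estimating their tail dependence coefficient from $n$ observations is asymptotic to $\pi\beta/(2D\ln\ln n)$. Here $\beta=0.2801\ldots$ is Bernstein's constant and $D$ is the smallest degree of a latent node in the pair. The lower bound holds even for exactly max-stable data with known margins, and an estimator based on ranks attains it. If the data are in fact Hüsler--Reiss, the shortest uniformly valid confidence intervals for the coefficient of an edge with a latent end have expected length of order $1/\ln n$.
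\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} multivariate extremes; tail dependence; latent variables; tail tree; minimax risk; deconvolution; Bernstein's constant}

\section{Introduction}

Trees offer a parsimonious description of the joint extremes of many variables. In a regularly varying Markov tree, a large value at one node reaches the others through independent multiplicative increments, one for each edge \citep{segers}. The same structure underlies extremal graphical models on trees \citep{eh,ev} and the tree-structured max-stable distributions of \citet{hps}. \citet{mes} study models in which increments may vanish. In all these constructions, the law of each increment can be chosen separately from an infinite-dimensional set.

On a river network, the confluences are nodes of the tree but often have no gauge. \citet{ams} treat the variables at such nodes as latent. For lognormal increments, which give the Hüsler--Reiss distribution, they prove that the model is identifiable if and only if no latent node has fewer than three neighbors. The parameters can then be estimated at the root of the number of exceedances \citep{eks}, and they report tail dependence coefficients for two ungauged confluences of the Seine. They leave the extension to other families open. Later work covers Hüsler--Reiss models on block graphs \citep{as23}, max-linear models \citep{as24}, and Hüsler--Reiss models with an unknown graph \citep{et}. All of these results are parametric. Yet a parametric assumption on an edge with a latent end cannot be checked directly, so one would like to know how much of the reported accuracy is due to it.

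Our main result answers this question with an exact constant. We keep the tree and the degree criterion, and let the increments have arbitrary laws, subject to a positive lower bound on the tail dependence coefficient of each edge. The data satisfy a standard polynomial second-order condition. Let $\chi_{uv}$ be the tail dependence coefficient of two nodes, not both observable. Theorem~\ref{thm:risk} states that
\begin{equation}\label{eq:main}
 \inf_{\hat\chi}\ \sup\ \E\,|\hat\chi-\chi_{uv}|
 \sim \frac{\pi\beta}{2D\ln\ln n},\qquad n\to\infty,
\end{equation}
where $D$ is the smallest degree of a latent node among $u$ and $v$, and $\beta$ is Bernstein's constant. Consistent estimation thus survives, but accuracy $a$ requires a sample of size $\exp\exp\{(\pi\beta/2+o(1))/(Da)\}$ as $a\to0$. Strengthening the degree criterion does not repair this, because the degree affects only the constant.

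The difficulty does not disappear when the Hüsler--Reiss model is correct. One can change the law of a single edge with a latent end so that its coefficient moves by $c/\ln n$, while no test based on $n$ observations detects the change. This order is sharp (Theorems~\ref{thm:local} and~\ref{thm:ci}).

On a logarithmic scale, the problem is one of deconvolution with unknown errors. The identification step adapts the argument of \citet{kot}; zeros of analytic characteristic functions are handled in that setting by \citet{ew}. Our contribution is the quantitative theory. The closest rates that we know of concern repeated measurements. \citet{lv} and \citet{ck} assume characteristic functions without zeros and with prescribed decay. \citet{cgl}, following \citet{gll}, assume instead that the signal has an entire Laplace transform of finite order, and obtain powers of $\ln\ln n/\ln n$. Neither assumption is available here: standardizing the margins yields bounded transforms on a strip and nothing more. Analytic continuation along a strip is known to lose digits at an exponential rate \citep{tref}. We also use the reduction of minimax risk to a modulus of continuity \citep{dl}, the high-frequency perturbations of \citet{fan}, and the duality between best approximation and least favorable pairs \citep{lns}. Through this duality, \citet{cl} met Bernstein's constant in estimating the $\ell_1$-norm of a normal mean.

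Section~\ref{sec:model} defines the model. Section~\ref{sec:latent} determines how much $\chi_{uv}$ can vary when the observable tail dependence is known up to a small error. Section~\ref{sec:est} derives the statistical results and Section~\ref{sec:concl} concludes. The Appendix contains the proofs of the analytic lemmas.

\section{The model -- definition and transforms}\label{sec:model}

\subsection{Preliminaries}

\paragraph{Trees.}
We fix an undirected tree $(V,E)$ with $d$ nodes, where $E$ contains both orientations of each edge. The set of directed edges on the path from $u$ to $v$ is $(u\rightsquigarrow v)$. The \emph{branches} at $u$ are the components that remain after $u$ is deleted. Nodes in $U\subsetneq V$ are observable and the others are latent. \emph{Throughout, every latent node has degree at least three.} In particular, $d\ge4$ and all leaves are observable, so every branch meets $U$.

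\paragraph{Fourier transforms.}
Write $\F f(t)=\int e^{itx}f(x)\dd x$, and similarly for measures. The \emph{spectrum} of $f$ is the support of $\F f$. Bernstein's constant is
\begin{equation}\label{eq:beta}
 \beta=\inf\Big\{\sup_{x\in\R}\big||x|-f(x)\big| : f\text{ entire of exponential type at most }1\Big\}.
\end{equation}
By a theorem of Bernstein \citep[see][]{lub}, it equals the limit of $n$ times the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $n$. Its value is $0.280169\ldots$ \citep{vc}.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on quantities declared to be fixed.

\subsection{Model definition}

A \emph{model} is a family $\nu=(\nu_e, e\in E)$ of Borel measures on $\R$ such that $\nu_{ba}$ is the reflection of $\nu_{ab}$ and
\begin{equation}\label{eq:sub}
 \int e^{-x/2}\,\nu_e(\mathrm{d}x)\le1,\qquad e\in E.
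\end{equation}
Let $M_e\ge0$ be independent increments with $\P(\ln M_e\in\mathrm{d}x)=e^{-x/2}\nu_e(\mathrm{d}x)$ on $\R$, any remaining probability being assigned to $M_e=0$. The tail tree with root $u$ is the vector $\Xi_u$ with $\Xi_{u,v}=\prod_{e\in(u\rightsquigarrow v)}M_e$ and $\Xi_{u,u}=1$. The exponent measure $\mu$ on $[0,\infty)^V\setminus\{0\}$ is defined by
\begin{equation}\label{eq:mu}
 \int_{\{y_u>0\}} f\dd\mu=\int_0^\infty \E f(r\,\Xi_u)\,r^{-2}\dd r,\qquad u\in V,\ f\ge0.
\end{equation}
These prescriptions are compatible. If $u,v$ are adjacent, then on $\{y_uy_v>0\}$ both roots give the coordinates $z=\frac12\ln(y_uy_v)$ and $x=\ln(y_v/y_u)$ the measure $e^{-z}\dd z\,\nu_{uv}(\mathrm{d}x)$, and all other increments are the same. For general $u,v$, under either root $y_uy_v>0$ forces all coordinates on $(u\rightsquigarrow v)$ to be positive, so the root can be moved one edge at a time.

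This is the structure in \citet{segers} for unit-Pareto margins, written so that reversing an edge is a reflection. We call a model \emph{regular} if every $\nu_e$ has a continuous density and \eqref{eq:sub} is an equality for every $e$, so that no increment vanishes. The Hüsler--Reiss model $\nu^\theta$ of \citet{ams}, with $\theta\in(0,\infty)^E$, is regular: $\nu^\theta_e$ is $e^{-\theta_e^2/8}$ times the centered normal law with variance $\theta_e^2$.

The observable variables have stable tail dependence function and max-stable distribution
\[
 l_\nu(x)=\mu\{y: x_wy_w>1\text{ for some }w\in U\},\qquad G_\nu(z)=\exp\{-l_\nu(1/z_w,\,w\in U)\}.
\]
We write $\|\cdot\|$ for the supremum norm on $[0,1]^U$. For distinct $u,v\in V$, let $\nu_{uv}$ be the convolution of the measures $\nu_e$ along $(u\rightsquigarrow v)$. The tail dependence coefficient is
\begin{equation}\label{eq:chi}
 \chi_{uv}(\nu)=\mu\{y_u>1,y_v>1\}=\E\min(1,\Xi_{u,v})=\int g\dd\nu_{uv},\qquad g(x)=e^{-|x|/2}.
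\end{equation}
The pairwise extremal coefficient is $2-\chi_{uv}$. We fix $\kappa\in(0,1)$ and let $\N$ be the set of models with $\chi_e\ge\kappa$ for all $e\in E$.

\subsection{Mellin transforms}

On the strip $S=\{s\in\mathbb{C}:0<\Re s<1\}$, with the convention $0^s=0$, put
\[
 m_{uv}(s)=\E\,\Xi_{u,v}^s=\int e^{(s-1/2)x}\,\nu_{uv}(\mathrm{d}x)=\prod_{e\in(u\rightsquigarrow v)}m_e(s).
\]
This function is analytic, and $|m_{uv}|\le1$ because $\E M_e\le1$. Moreover $m_{uv}(\frac12+it)=\F\nu_{uv}(t)$, so $\nu_{uv}$ has mass at most one. For $\nu\in\N$ and real $\sigma\in(0,1)$, we have $m_e(\sigma)\ge\E\min(1,M_e)\ge\kappa$.

Let $W\subseteq U$ have at least two elements and let $u$ lie on a path between two of them. For $s\in S^W$ with $\sum_w s_w=1$, define
\[
 \Psi_W(s)=\E\prod_{w\in W}\Xi_{u,w}^{s_w}.
\]
Quantities belonging to a second model $\tnu$ carry a tilde. We set $\eta=1/(3d)$ and $I=[\eta,1-\eta]$. The constants in the next two lemmas depend on $d$ only.

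\begin{lem}\label{lem:mellin}
If $\|l_\nu-l_{\tnu}\|\le\eps$ and $\Re s_w\ge\eta$ for all $w\in W$, then
$|\Psi_W(s)-\tilde\Psi_W(s)|\le C\eps^{\eta/2}\prod_{w}|s_w|$.
\end{lem}

\begin{lem}\label{lem:strip}
Let $h$ be analytic on $S$ with $|h|\le1$. For $\sigma_0\in I$, $t_0\in\R$ and $T\ge0$,
\[
 \int_I\ \sup_{|t-t_0|\le T}\ln\frac1{|h(\sigma+it)|}\dd\sigma\le Ce^{\pi T}\ln\frac1{|h(\sigma_0+it_0)|}.
\]
\end{lem}

The proofs are in Appendices~\ref{app:mellin} and~\ref{app:strip}. Lemma~\ref{lem:strip} is a Harnack inequality that tolerates zeros. It will bound transforms from below and differences of transforms from above.

\section{Latent variables and stability of identification}\label{sec:latent}

In the Hüsler--Reiss model, the bivariate margins of $G_\nu$ determine all parameters. This fails in general, whatever the degrees are.

\paragraph{Example.}
Let $u$ be latent, $p\in[\sqrt\kappa,1)$ and $x_0=2\ln(1/p)$. For each neighbor $w$ of $u$, put $\nu_{uw}=p\,\delta_0$ and $\tnu_{uw}=p\,\delta_{x_0}$. Give all other edges the measure $\delta_0$. A path through $u$ picks up the factor $p^2\delta_0$ in both models. Hence $\nu_{ab}=\tnu_{ab}$ for all $a,b\in U$, and $G_\nu$ and $G_{\tnu}$ have the same bivariate margins. However, $\chi_{uw}(\nu)=p$ and $\chi_{uw}(\tnu)=p^2$.
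\smallskip

We therefore use the whole function $l_\nu$. Fix distinct nodes $u,v$, not both observable, and let $D\ge3$ be the smallest degree of a latent node among them. Label them so that $u$ is latent of degree $D$. Define
\[
 \omega(\eps)=\sup\big\{|\chi_{uv}(\nu)-\chi_{uv}(\tnu)| : \nu,\tnu\in\N,\ \|l_\nu-l_{\tnu}\|\le\eps\big\}.
\]
We write $\TV$ for the total variation distance between probability measures.

\begin{thm}\label{thm:mod}
As $\eps\to0$,
\[
 \omega(\eps)\sim\frac{\pi\beta}{D\ln\ln(1/\eps)}.
\]
The same holds if the supremum is restricted to regular models that also satisfy $\TV(G_\nu,G_{\tnu})\le\eps$.
\end{thm}

The constant arises as follows. By Lemma~\ref{lem:strip}, the edge transforms stay mostly above the error level up to the frequency $T\approx\pi^{-1}\ln\ln(1/\eps)$. A frequency on the path from $u$ to $v$ can be divided among the $D-1$ other branches at $u$, which gives access to $\F\nu_{uv}$ up to $(D-1)T$. Analytic continuation adds one more $T$. Knowing $\F\nu_{uv}$ up to $DT$ leaves an uncertainty of $\beta/(DT)$ in \eqref{eq:chi}, because $g$ has a corner at the origin.

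\subsection{Lower bound}\label{ssec:lower}

Call $k:\R\to[0,\infty)$ an \emph{edge density} if it is even and continuous and $p(x)=e^{-x/2}k(x)$ integrates to one. Say that $k$ is \emph{$(T,\zeta)$-smooth} if $\|p-p^\circ\|_1\le\zeta\le1$ for some integrable $p^\circ$ with spectrum in $[-T,T]$. The next lemma shows that $D$ such densities hide all frequencies beyond $DT$.

\begin{lem}\label{lem:hide}
Let $v_1,\dots,v_D$ be the neighbors of $u$, and let $k_1,\dots,k_D$ be $(T,\zeta)$-smooth edge densities, with $p_j(x)=e^{-x/2}k_j(x)$. Let $H(x)=\int e^{itx}\varsigma(\mathrm{d}t)$ be real and even, where $\varsigma$ is a finite signed measure on $\{|t|\ge DT\}$. Then $b=-\int Hp_1$ satisfies $|b|\le\zeta\|H\|_\infty$.

Suppose that two regular models $\nu,\tnu$ differ only on the edge between $u$ and $v_1$, that $\tnu_{uv_1}-\nu_{uv_1}$ has density $(H+b)k_1$, and that $\nu_{uv_j}$ has density $k_j$ for $j\ge2$. Then, with $C$ depending on $d$ only,
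\[
 \|l_\nu-l_{\tnu}\|\le C\zeta\|H\|_\infty,\qquad \TV(G_\nu,G_{\tnu})\le C(\zeta\|H\|_\infty)^{1/2}.
\]
\end{lem}

\begin{proof}
The continuous functions $\F p_j^\circ$ vanish outside $(-T,T)$. Hence $\int Hp_1^\circ=0$, which gives the bound on $b$.

Fix a root $w\in U$ and put $Y_j=\ln\Xi_{w,v_j}-\ln\Xi_{w,u}$. These variables are independent. The law of $Y_j$ is $e^{x/2}\nu_{uv_j}(\mathrm{d}x)$ if $v_j$ is in the branch at $u$ containing $w$, and $e^{-x/2}\nu_{uv_j}(\mathrm{d}x)$ otherwise. After reflecting one $p_j$ and its approximation, the difference between the laws of $(Y_1,\dots,Y_D)$ under $\tnu$ and $\nu$ therefore has density $(H(x_1)+b)\prod_jp_j(x_j)$. This is within $L^1$-distance $C\zeta\|H\|_\infty$ of $H(x_1)\prod_jp_j^\circ(x_j)$. The image of the latter under $x\mapsto(x_j-x_1)_{j\ge2}$ has Fourier transform
\[
 (t_2,\dots,t_D)\mapsto\int \F p_1^\circ(t-t_2-\dots-t_D)\prod_{j=2}^D\F p_j^\circ(t_j)\ \varsigma(\mathrm{d}t).
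\]
The $D$ arguments add up to $t$ and $|t|\ge DT$, so they cannot all lie in $(-T,T)$. The transform is thus zero.

Since $u\notin U$, the vector $(\Xi_{w,a})_{a\in U}$ is a function of $(Y_j-Y_1)_{j\ge2}$ and of the independent increments on edges not incident to $u$. Its laws under the two models consequently differ by at most $\zeta'=C\zeta\|H\|_\infty$ in total variation norm. This holds for all $w\in U$. By \eqref{eq:mu}, the $U$-margins of $\mu$ and $\tilde\mu$ differ by at most $d\zeta'/r$ in total variation norm on $B_r=\{\max_{w\in U}y_w>r\}$. The choice $r=1$ gives the bound on $\|l_\nu-l_{\tnu}\|$.

Finally, $G_\nu$ is the law of the componentwise maximum of a Poisson process whose intensity is the $U$-margin of $\mu$. The two processes can be coupled to agree on $B_r$ except with probability $d\zeta'/r$. If they agree there, their maxima coincide unless some coordinate of the first maximum is at most $r$. That event has probability at most $de^{-1/r}\le dr$. Take $r=\sqrt{\zeta'}$.
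\end{proof}

We need an edge density that is as smooth as the strip permits, and a perturbation that is nearly extremal for \eqref{eq:beta}.

\begin{lem}\label{lem:kernel}
For each $\alpha\in(0,\pi)$ there is an edge density $k$ that is $(T,\exp(-e^{\alpha T}))$-smooth for all large $T$, and such that $k(0)>0$, $\int gk\ge\kappa$ and $e^{|x|/2}k(x)$ is bounded.
\end{lem}

\begin{lem}\label{lem:bern}
(i) For each $\beta'\in(0,\beta)$ there is a real, even Schwartz function $\psi$ with $\F\psi=0$ on $[-1,1]$, $\int|\psi|=2$ and $\int|x|\psi(x)\dd x\ge2\beta'$.

(ii) For each $\beta''>\beta$ there is a constant $C$ with the following property. If $A\ge2$, and $\lambda,\tilde\lambda$ are measures of mass at most one with $|\F\lambda-\F\tilde\lambda|\le\Delta$ on $[-A,A]$, then
\[
 \Big|\int g\dd(\lambda-\tilde\lambda)\Big|\le\frac{\beta''}{A-1}+C(A\Delta+A^{-2}).
\]
\end{lem}

See Appendices~\ref{app:kernel} and~\ref{app:bern} for the proofs.

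\begin{proof}[Proof of Theorem~\ref{thm:mod}, lower bound]
Fix $\alpha\in(0,\pi)$, $\beta'\in(0,\beta)$ and $\vartheta\in(0,1)$. Take $k$ and $\psi$ from the two lemmas, and let $p(x)=e^{-x/2}k(x)$. Define $T$ by $\exp(-e^{\alpha T})=\eps^3$ and put
\[
 A=DT\sim\frac D\alpha\ln\ln\frac1\eps,\qquad H(x)=\frac{\vartheta A\,\psi(Ax)}{k(0)}.
\]
Let $H^\pm$ be the positive and negative parts of $H$, and let $z_\pm=\int H^\pm p$. Since $\int\psi=0$, both $\psi^+$ and $\psi^-$ are probability densities. Dominated convergence gives $z_\pm\to\vartheta$. For small $\eps$, the functions
\[
 k_\pm=(H^\pm+1-z_\pm)\,k
\]
are therefore edge densities, and $\int gk_\pm\to\vartheta+(1-\vartheta)\int gk>\kappa$. Their difference is $k_+-k_-=(H+b)k$ with $b=-\int Hp=O(A\eps^3)$.

We have $g(x)=\cosh(x/2)-\sinh(|x|/2)$ and $\int\cosh(x/2)k_\pm(x)\dd x=1$. Hence
\begin{align*}
 A\int g\,(k_--k_+)
 &=\vartheta\int A\sinh\Big(\frac{|y|}{2A}\Big)\frac{k(y/A)}{k(0)}\,\psi(y)\dd y+O(A|b|)\\
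 &\longrightarrow\frac\vartheta2\int|y|\psi(y)\dd y\ \ge\ \vartheta\beta'.
\end{align*}
Dominated convergence applies because $\sinh z\le z\cosh z$ for $z\ge0$ and $\cosh(x/2)k(x)$ is bounded.

Let $v_1$ be the neighbor of $u$ on the path to $v$. Give the edge $(u,v_1)$ the density $k_-$ in $\nu$ and $k_+$ in $\tnu$. Give the other edges at $u$ the density $k$. Let all remaining edges be Hüsler--Reiss with a common parameter. As this parameter tends to zero, their measures converge weakly to $\delta_0$. We can thus choose it so that both models are in $\N$ and satisfy $|\chi_{uv}-\chi_{uv_1}|\le A^{-2}$.

Both models are regular. Lemma~\ref{lem:hide}, with $k_j=k$, $\zeta=\eps^3$ and $\|H\|_\infty\le CA$, shows that $\|l_\nu-l_{\tnu}\|$ and $\TV(G_\nu,G_{\tnu})$ are at most $\eps$ when $\eps$ is small. Meanwhile
\[
 \chi_{uv}(\nu)-\chi_{uv}(\tnu)\ge\frac{\vartheta\alpha\beta'-o(1)}{D\ln\ln(1/\eps)}.
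\]
The product $\vartheta\alpha\beta'$ can be arbitrarily close to $\pi\beta$.
\end{proof}

If $u$ and $v$ are adjacent, the edges not incident to $u$ can be held fixed in this construction. For fixed $\vartheta$, all coefficients $\chi_e$ then stay bounded away from one. The order $1/\ln\ln(1/\eps)$ therefore persists when only one edge is unknown and no edge approaches perfect dependence.

\subsection{Upper bound}

The next proposition recovers $\F\nu_{uv}$ from the observable variables, given that the edge transforms of one of the two models are not too small up to frequency $T$.

\begin{prop}\label{prop:stab}
There are positive constants $c_0,c_1,L_0$, depending on $d$ and $\kappa$ only, with the following property. Let $\nu,\tnu\in\N$ satisfy $\|l_\nu-l_{\tnu}\|\le\eps=e^{-L}$ with $L\ge L_0$. Let $T\in[0,L]$ be such that
\begin{equation}\label{eq:profile}
 \int_I\ \sup_{|t|\le T}\ln\frac1{|m_e(\sigma+it)|}\dd\sigma\le c_0L,\qquad e\in E.
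\end{equation}
Then for all $\tau\ge0$ and $|t|\le(D-1)T+\tau$,
\[
 |\F\nu_{uv}(t)-\F\tnu_{uv}(t)|\le2\exp(-c_1Le^{-\pi\tau}).
\]
\end{prop}

\begin{proof}
We increase $L_0$ as needed. Put $\gamma=\eta/4$ and $J=[1/3,1/2]$, and call a subset of $J$ \emph{large} if its measure is at least $1/12$. We use three facts.

\begin{itemize}
\item[(F1)] If $\Re s_w\ge\eta$ and $|s_w|\le2dL$ for all $w\in W$, then $|\Psi_W(s)-\tilde\Psi_W(s)|\le\eps^\gamma$. This follows from Lemma~\ref{lem:mellin}.

\item[(F2)] Let $Q(s)$ be a product of at most $d$ factors $m_e(a+bs)$, where the real numbers $a,b$ may vary with the factor, $|b|\ge1/d$ and $a+bJ\subseteq I$. For a large set of $\sigma$, we have $|Q(\sigma+it)|\ge\eps^{12d^2c_0}$ whenever $|bt|\le T$ for all factors. Indeed, by \eqref{eq:profile}, the supremum of $\ln(1/|Q|)$ over these $t$ has integral at most $d^2c_0L$ over $J$, and Markov's inequality applies.

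\item[(F3)] Let $h$ be analytic on $S$ with $|h|\le2$, and let $a>0$. If $|h(\sigma+it_1)|\le\eps^a$ for a large set of $\sigma$, then
$|h(\sigma_0+it_0)|\le2\exp(-caLe^{-\pi|t_0-t_1|})$ for all $\sigma_0\in I$ and $t_0\in\R$. This is Lemma~\ref{lem:strip} for $h/2$.
\end{itemize}

\emph{Step 1: three branches, real arguments.}
Let $w$ be any latent node and let $a_1,a_2,a_3\in U$ lie in distinct branches at $w$. Put $f_j=m_{wa_j}$, $r_j=\tilde f_j/f_j$ and $q_j=r_j'/r_j$. The three paths have no common edge, so $\Psi_W$ is the product of the corresponding $f_j$ when $W$ consists of two or three of the $a_j$.

For $\Re s\in J$ and $|\Im s|\le T$, consider
\[
 F(z)=f_1(s+z)\,f_2(\tfrac13-z)\,f_3(\tfrac23-s),\qquad |z|\le\tfrac16,
\]
and its counterpart $\tilde F$. We have $|F|\le1$, and $|F-\tilde F|\le\eps^\gamma$ by (F1). Cauchy's estimate gives $|F'(0)|\le6$ and $|F'(0)-\tilde F'(0)|\le6\eps^\gamma$. If $|F(0)|\ge\eps^{\gamma/4}$, then $|\tilde F(0)|\ge\eps^{\gamma/4}/2$, and so
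\begin{equation}\label{eq:logder}
 |q_1(s)-q_2(\tfrac13)|=\bigg|\frac{\tilde F'(0)}{\tilde F(0)}-\frac{F'(0)}{F(0)}\bigg|\le24\,\eps^{\gamma/2}.
\end{equation}
The same holds after permuting the indices.

For real $s\in J$ we have $F(0)\ge\kappa^d$, so \eqref{eq:logder} applies. With $q=q_1(1/3)$, it follows that $q_j=q+O(\eps^{\gamma/2})$ on $J$ for all $j$. Thus
\[
 \ln r_j(\sigma)=\ln r_j(\tfrac12)+q\,(\sigma-\tfrac12)+O(\eps^{\gamma/2}),\qquad\sigma\in J.
\]
Applied to the three pairs, (F1) gives $\ln r_j(\frac12)+\ln r_{j'}(\frac12)=O(\eps^\gamma)$ for $j\ne j'$. Solving these three equations, as \citet{ams} do for path sums, gives $\ln r_j(\frac12)=O(\eps^\gamma)$. Applied to the triple, (F1) gives $\sum_j\ln r_j(\frac13)=O(\eps^\gamma)$, whence $q=O(\eps^{\gamma/2})$. We conclude that
\begin{equation}\label{eq:real}
 |\ln r_j(\sigma)|+|q_j(\sigma)|\le C\eps^{\gamma/2},\qquad\sigma\in J,\ j=1,2,3.
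\end{equation}

\emph{Step 2: frequencies up to $T$.}
Require $12d^2c_0\le\gamma/8$ and apply (F2) to $f_1(s)f_3(\frac23-s)$. For a large set of $\sigma$, we get $|F(0)|\ge\kappa^d\eps^{\gamma/8}\ge\eps^{\gamma/4}$ on the whole segment $s\in\sigma+i[-T,T]$. On such a segment $f_1$ and $\tilde f_1$ have no zeros, and $|q_1|\le C\eps^{\gamma/2}$ by \eqref{eq:logder} and \eqref{eq:real}. Integrating $q_1$ from the real axis yields
\[
 |\tilde f_1-f_1|\le|r_1-1|\le C(1+L)\eps^{\gamma/2}\le\eps^{\gamma/4}
\]
on the segment. Now use (F3) with $t_0=t_1$. Since $a_1$ can be any observable node, there is $\gamma'\in(0,\gamma]$, not depending on $c_0$, such that
\begin{equation}\label{eq:paths}
 |m_{wa}(s)-\tilde m_{wa}(s)|\le2\eps^{\gamma'},\qquad w\notin U,\ a\in U,\ \Re s\in I,\ |\Im s|\le T.
\end{equation}

\emph{Step 3: dividing the frequency.}
Choose $a_1,\dots,a_{D-1}\in U$ in distinct branches at $u$ that do not contain $v$, and give each the exponent $(1-s)/(D-1)$. If $v\in U$, add $v$ with exponent $s$. If $v$ is latent, its degree is at least $D$. In that case add $b_1,\dots,b_{D-1}\in U$ from distinct branches at $v$ that do not contain $u$, each with exponent $s/(D-1)$. For the resulting set $W$, independence of the increments gives $\Psi_W=m_{uv}(s)Q(s)$, where
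\[
 Q(s)=\prod_{j=1}^{D-1}m_{ua_j}\Big(\frac{1-s}{D-1}\Big)\prod_{j=1}^{D-1}m_{vb_j}\Big(\frac{s}{D-1}\Big)
\]
and the second product is omitted if $v\in U$. For $\Re s\in J$ and $|\Im s|\le(D-1)T$, (F1) and \eqref{eq:paths} imply
\[
 |m_{uv}-\tilde m_{uv}|\,|Q|\le|\Psi_W-\tilde\Psi_W|+|Q-\tilde Q|\le C\eps^{\gamma'}.
\]
Require also $12d^2c_0\le\gamma'/4$. By (F2), for a large set of $\sigma$ we then have $|m_{uv}-\tilde m_{uv}|\le\eps^{\gamma'/2}$ at all points $\sigma+it_1$ with $|t_1|\le(D-1)T$. Apply (F3) with $\sigma_0=1/2$, $t_0=t$, and the admissible $t_1$ nearest to $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mod}, upper bound]
Let $\nu,\tnu\in\N$ with $\|l_\nu-l_{\tnu}\|\le\eps=e^{-L}$. Since $m_e(1/2)\ge\kappa$, Lemma~\ref{lem:strip} bounds the integral in \eqref{eq:profile} by $Ce^{\pi T}\ln(1/\kappa)$. For large $L$, Proposition~\ref{prop:stab} thus applies with $T=\pi^{-1}\ln L-C$. Choose $\tau=\pi^{-1}\ln(L/\ln L)$. Then $|\F\nu_{uv}-\F\tnu_{uv}|\le2L^{-c_1}$ on $[-A,A]$, where
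\[
 A=(D-1)T+\tau\sim(D/\pi)\ln L.
\]
Lemma~\ref{lem:bern}(ii) gives $\omega(\eps)\le(\beta''+o(1))/A$ for every $\beta''>\beta$.
\end{proof}

\subsection{The neighborhood of a Hüsler--Reiss distribution}

The models used in Section~\ref{ssec:lower} are much smoother than lognormal ones. To see what happens at a fixed Hüsler--Reiss model $\nu^\theta\in\N$, define
\[
 \omega_\theta(\eps)=\sup\big\{|\chi_{uv}(\tnu)-\chi_{uv}(\nu^\theta)| : \tnu\in\N,\ \|l_{\tnu}-l_{\nu^\theta}\|\le\eps\big\}.
\]

\begin{thm}\label{thm:local}
Let $u$ be latent, let $v$ be adjacent to $u$, and fix $\nu^\theta\in\N$. For all small $\eps$,
\[
 \frac c{\ln(1/\eps)}\le\omega_\theta(\eps)\le\frac C{\ln(1/\eps)}.
\]
The lower bound is achieved by a regular model $\tnu$ that differs from $\nu^\theta$ only on the edge between $u$ and $v$ and satisfies $\TV(G_{\tnu},G_{\nu^\theta})\le\eps$.
\end{thm}

\begin{proof}
Write $L=\ln(1/\eps)$.

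\emph{Lower bound.}
Take $v_1=v$ and let $k_j$ be the density of $\nu^\theta_{uv_j}$. Each $\sqrt{p_j}$ is a Gaussian function. Truncating its Fourier transform to $[-T/2,T/2]$ and squaring shows that $k_j$ is $(T,e^{-cT^2})$-smooth for large $T$. Define $T$ by $e^{-cT^2}=\eps^3$, and put $A=DT$, $H(x)=\frac12\cos(Ax)$ and $b=-\int Hp_1=O(\eps^3)$. Let $\tnu_{uv}$ have the edge density $(1+H+b)k_1$. By Lemma~\ref{lem:hide}, both distances between the models are at most $\eps$ when $\eps$ is small.

The function $gk_1$ is even and has right derivative $-k_1(0)/2$ at zero. Two integrations by parts on $(0,\infty)$ give
\[
 \chi_{uv}(\tnu)-\chi_{uv}(\nu^\theta)=\int_0^\infty\cos(Ax)g(x)k_1(x)\dd x+O(\eps^3)\sim\frac{k_1(0)}{2A^2}.
\]
This is positive, so $\tnu\in\N$, and it is of order $1/L$.

\emph{Upper bound.}
For $\nu^\theta$ we have $\ln(1/|m_e(\sigma+it)|)=\theta_e^2\{\sigma(1-\sigma)+t^2\}/2$. Hence \eqref{eq:profile} holds with $T=c\sqrt L$. By Proposition~\ref{prop:stab} with $\tau=0$, the transforms $\F\nu^\theta_{uv}$ and $\F\tnu_{uv}$ differ by at most $\Delta=2\eps^{c_1}$ on $[-T,T]$.

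Note that $\F g(t)=(t^2+\frac14)^{-1}$. Let $\phi$ be smooth, even, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Write $g=g_1+g_2$ with $\F g_1(t)=\phi(t/T)\F g(t)$. By Fourier inversion, the integrals of $g_1$ under the two measures differ by at most $C\Delta$. Further, $\|\F g_2\|_1\le C/T$ and $\|(\F g_2)''\|_1\le C/T^3$, so
\[
 |g_2(x)|\le\frac{C}{T(1+T^2x^2)}\le\frac CT\,\Phi(Tx),\qquad
 \Phi(x)=\int_0^1(1-t)^2\cos(tx)\dd t=\frac{2(x-\sin x)}{x^3}.
\]
The measure $\nu^\theta_{uv}$ has a bounded density, so it gives $\Phi(T\,\cdot\,)$ an integral of at most $C/T$. By the cosine representation, the integral under $\tnu_{uv}$ is at most $C/T+\Delta$. Altogether, $\omega_\theta(\eps)\le C(T^{-2}+\Delta)\le C/L$.
\end{proof}

\section{Estimation}\label{sec:est}

Let $(\xi_{w,i},w\in U)$, $i=1,\dots,n$, be independent copies of a vector $(\xi_w,w\in U)$ with law $P$ and continuous margins $F_w$. Fix $\rho\in(0,1]$ and $K\ge d^2$. Let $\mathcal P$ be the set of pairs $(P,\nu)$ such that $\nu\in\N$ and
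\begin{equation}\label{eq:second}
 \sup_{x\in[0,1]^U}\Big|t\,\P\big(F_w(\xi_w)>1-x_w/t\text{ for some }w\in U\big)-l_\nu(x)\Big|\le Kt^{-\rho},\qquad t\ge1.
\end{equation}
This quantifies the condition that the standardized data are in the max-domain of attraction of $G_\nu$. No Markov property is imposed on $P$.

The class contains $(G_\nu,\nu)$ for every $\nu\in\N$. Indeed, the probability in \eqref{eq:second} is then $1-e^{-l_\nu(a)}$ with $a_w=-\ln(1-x_w/t)$. For $t\ge2$, we have $x_w/t\le a_w\le x_w/t+t^{-2}$, so the difference in \eqref{eq:second} lies between $-d^2/(2t)$ and $d/t$. For $t<2$, both terms lie in $[0,d]$.

\subsection{An interval based on ranks}

Let $\hat F_w$ be the empirical distribution functions. With $t_n=n^{1/4}$, define
\[
 \hat l_n(x)=\frac{t_n}n\sum_{i=1}^n\mathbf 1\big\{\hat F_w(\xi_{w,i})>1-x_w/t_n\text{ for some }w\in U\big\}.
\]
Put $\eps_n=n^{-\rho/8}$. Let $\mathcal I_n$ be the smallest closed interval containing
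\[
 \big\{\chi_{uv}(\tnu):\tnu\in\N,\ \|l_{\tnu}-\hat l_n\|\le\eps_n\big\},
\]
with $\mathcal I_n=[0,1]$ if this set is empty. Let $\hat\chi_n$ be its midpoint. Both depend only on the ranks and are therefore measurable.

Let $Z_n$ be the uniform distance between the empirical and the true distribution function of $(F_w(\xi_w),w\in U)$. The multivariate Dvoretzky--Kiefer--Wolfowitz inequality \citep{kiefer} gives $\E Z_n\le Cn^{-1/2}$, with $C$ depending on $d$ only. Almost surely $|\hat F_w-F_w|\le Z_n$, and a copula is $1$-Lipschitz in each argument. Hence $\|\hat l_n-l_\nu\|\le(d+1)t_nZ_n+Kt_n^{-\rho}$. By Markov's inequality,
\begin{equation}\label{eq:cover}
 \sup_{(P,\nu)\in\mathcal P}\P\big(\|\hat l_n-l_\nu\|>\eps_n\big)\le Cn^{-\rho/8}.
\end{equation}
In particular, the coverage probability of $\mathcal I_n$ tends to one uniformly over $\mathcal P$.

\subsection{Minimax risk}

\begin{thm}\label{thm:risk}
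Let $u,v$ be distinct nodes, not both observable, and let $D$ be the smallest degree of a latent node among them. As $n\to\infty$,
\[
 \inf_{\hat\chi}\sup_{(P,\nu)\in\mathcal P}\E\,|\hat\chi-\chi_{uv}(\nu)|\sim\frac{\pi\beta}{2D\ln\ln n},
\]
where the infimum is over all estimators. The estimator $\hat\chi_n$ attains this risk asymptotically. The same equivalence holds if the supremum is restricted to the pairs $(G_\nu,\nu)$ with $\nu\in\N$ regular.
\end{thm}

\begin{proof}
\emph{Lower bound.}
Apply Theorem~\ref{thm:mod} with $\eps=n^{-2}$. It provides regular $\nu,\tnu\in\N$ whose coefficients differ by $a_n\sim\pi\beta/(D\ln\ln n)$ and for which $\TV(G_\nu^{\otimes n},G_{\tnu}^{\otimes n})\le1/n$. Every estimator satisfies $|\hat\chi-\chi_{uv}(\nu)|+|\hat\chi-\chi_{uv}(\tnu)|\ge a_n$. Integrate this against the minimum of the two sampling distributions, which has mass at least $1-1/n$. One of the two risks is then at least $(1-1/n)a_n/2$.

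\emph{Upper bound.}
If $\|\hat l_n-l_\nu\|\le\eps_n$, then $\mathcal I_n$ contains $\chi_{uv}(\nu)$ and has length at most $\omega(2\eps_n)$. By \eqref{eq:cover}, the risk of $\hat\chi_n$ is at most $\omega(2\eps_n)/2+Cn^{-\rho/8}$. Apply Theorem~\ref{thm:mod}, noting that $\ln\ln\{1/(2\eps_n)\}\sim\ln\ln n$.
\end{proof}

The constant does not involve $\kappa$, $K$, $\rho$, or the size of the tree. Both latent nodes of the Seine tree in \citet{ams} have degree three. For every pair containing one of them, the minimax risk is thus asymptotic to $(0.1466\ldots)/\ln\ln n$.

\subsection{Confidence intervals for Hüsler--Reiss data}

The interval $\mathcal I_n$ becomes shorter when the attractor is Hüsler--Reiss, and its length there is of optimal order.

\begin{thm}\label{thm:ci}
Let $u$ be latent, let $v$ be adjacent to $u$, and fix $\nu^\theta\in\N$ and $a\in(0,1/2)$. For all large $n$:
\begin{itemize}
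\item[(i)] the expected length of $\mathcal I_n$ is at most $C/\ln n$ whenever $(P,\nu^\theta)\in\mathcal P$;
\item[(ii)] every confidence interval that covers $\chi_{uv}(\nu)$ with probability at least $1-a$ under $G_\nu$, for all regular $\nu\in\N$, has expected length at least $c/\ln n$ under $G_{\nu^\theta}$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{eq:cover}, the expected length in (i) is at most $2\omega_\theta(2\eps_n)+Cn^{-\rho/8}$, and Theorem~\ref{thm:local} applies. For (ii), take $\tnu$ from that theorem with $\eps=n^{-2}$. Under $G_{\nu^\theta}$, the interval contains both $\chi_{uv}(\nu^\theta)$ and $\chi_{uv}(\tnu)$ with probability at least $1-2a-1/n$. These two values are at least $c/\ln n$ apart.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a known tree whose latent nodes have degree at least three, we have found the asymptotic minimax risk over $\mathcal P$ for every pairwise tail dependence coefficient that involves a latent node. The degree criterion of \citet{ams} still guarantees uniform consistency on this nonparametric class. Their rate, however, does not extend: it is replaced by $1/\ln\ln n$. A good fit of the Hüsler--Reiss model to the observable variables does not restore it. Against tree-structured alternatives, such a fit certifies the coefficient of an edge with a latent end only to within order $1/\ln n$.

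The results are asymptotic and give no numerical error bound for a particular data set. The estimator $\hat\chi_n$ serves to show that the lower bound is sharp, and we have not studied how to compute it. The exact constant in Theorem~\ref{thm:local}, and the local rate for non-adjacent pairs, remain open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:mellin}}\label{app:mellin}

For $x\in(0,\infty)^W$, let $R(x)=\mu\{y:x_wy_w>1\text{ for all }w\in W\}$. Since $u$ lies between two nodes of $W$, we have $y_u>0$ almost everywhere on this set. Thus \eqref{eq:mu} gives $R(x)=\E\min_{w}x_w\Xi_{u,w}$.

Fix $w_0\in W$ and set $x_{w_0}=1$. For $y\in(0,\infty)^W$, write
\[
 \min_wx_wy_w=\int_0^{y_{w_0}}\prod_{w\ne w_0}\mathbf 1\{x_w>r/y_w\}\dd r.
\]
Integrating against $\prod_{w\ne w_0}x_w^{-s_w-1}\dd x_w$ gives $\int_0^{y_{w_0}}\prod_{w\ne w_0}\{(y_w/r)^{s_w}/s_w\}\dd r=\prod_{w\in W}y_w^{s_w}/s_w$. Both sides vanish if some $y_w$ is zero. All integrals converge absolutely, so
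\[
 \Psi_W(s)=\Big(\prod_{w\in W}s_w\Big)\int R(x)\prod_{w\ne w_0}x_w^{-s_w}\,\frac{\mathrm{d}x_w}{x_w}.
\]
Let $x_*$ and $x^*$ be the smallest and largest coordinates of $x$. Inclusion--exclusion and homogeneity give $|R-\tilde R|\le2^d\eps x^*$. Also $0\le R,\tilde R\le x_*$. Hence
\[
 |R-\tilde R|\le C(\eps x^*)^{\eta/2}x_*^{1-\eta/2},\qquad\text{while}\qquad\prod_{w\in W}x_w^{\Re s_w}\ge(x^*)^\eta x_*^{1-\eta}.
\]
The ratio is at most $C\eps^{\eta/2}(x_*/x^*)^{\eta/2}$. Because $x_{w_0}=1$, we have $x_*/x^*\le\exp(-\max_w|\ln x_w|)$. The bound is therefore integrable against $\prod_{w\ne w_0}\mathrm{d}x_w/x_w$. \qed

\subsection{Proof of Lemma~\ref{lem:strip}}\label{app:strip}

We may assume $t_0=0$ and $h(\sigma_0)\ne0$. The map $s\mapsto e^{i\pi s}$ sends $S$ conformally onto the upper half-plane. The pseudo-hyperbolic distance $\varrho$ between $s=\sigma+it$ and $z=x+iy$ in $S$ is therefore given by
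\[
 \varrho(s,z)^2=\frac{\sin^2\frac\pi2(\sigma-x)+\sinh^2\frac\pi2(t-y)}{\sin^2\frac\pi2(\sigma+x)+\sinh^2\frac\pi2(t-y)}.
\]
It follows that $\varrho(s,z)\ge|\sin\frac\pi2(\sigma-x)|\ge|\sigma-x|$. For $\sigma\in I$ and $|t|\le T$, it also follows that
\[
 1-\varrho(s,\sigma_0)^2\ge\frac{\sin(\pi\sigma)\sin(\pi\sigma_0)}{\cosh^2(\pi t/2)}\ge ce^{-\pi T}.
\]

Map $S$ conformally onto the unit disc with $\sigma_0\mapsto0$, and let $w$ be the image of $s$. Then $|w|=\varrho(s,\sigma_0)$, so $(1+|w|)/(1-|w|)\le Ce^{\pi T}$. On the disc, factor $h$ as a Blaschke product times a zero-free function $h_0$ with $|h_0|\le1$. Harnack's inequality gives
\[
 \ln(1/|h_0(w)|)\le Ce^{\pi T}\ln(1/|h_0(0)|).
\]
Consider a zero $z=x+iy$ of $h$, with image $a$. Its Blaschke factor has modulus $|a|$ at the origin and modulus $\varrho=\varrho(s,z)$ at $w$, and
\[
 1-\varrho^2=\frac{(1-|w|^2)(1-|a|^2)}{|1-\bar aw|^2}\le\frac{1+|w|}{1-|w|}\cdot2\ln\frac1{|a|}.
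\]
Since $\varrho\ln(1/\varrho)\le1-\varrho$, we obtain
\[
 \ln\frac1\varrho\le(1-\varrho)\Big(1+\ln\frac1\varrho\Big)\le Ce^{\pi T}\Big(1+\ln\frac1{|\sigma-x|}\Big)\ln\frac1{|a|}.
\]
The right-hand side does not depend on $t$, and its bracket has integral at most $3$ over $\sigma\in I$. Integrate, sum over the zeros, and add the contribution of $h_0$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

Take $a\in(\alpha,\pi)$ and put $\varphi(x)=\int\exp\{-\cosh(2at)\}e^{itx}\dd t$. This function is real, even and continuous, with $\varphi(0)>0$. Since $\cos(a/2)>0$, the contour can be shifted by $-i/4$, which gives
\[
 f(x):=e^{-x/4}\varphi(x)=\int\exp\{-\cosh(2at-ia/2)\}\,e^{itx}\dd t.
\]
The integrand has modulus $\exp\{-\cos(a/2)\cosh(2at)\}$. Hence $f$ is bounded and square integrable. As $\varphi$ is even, $e^{|x|/2}\varphi(x)^2$ is bounded.

Let $f_T$ be the same integral over $|t|\le T/2$. By Plancherel's theorem, $\|f-f_T\|_2\le C\exp(-ce^{aT})$. The function $f_T^2$ is integrable with spectrum in $[-T,T]$, and
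\[
 \|f^2-f_T^2\|_1\le2\|f\|_2\|f-f_T\|_2\le C\exp(-ce^{aT}).
\]

Put $\Lambda_B(x)=\{\sin(Bx)/(Bx)\}^2$ and $k=c_B\Lambda_B\varphi^2$, with $c_B$ chosen so that $k$ is an edge density. As $B\to\infty$, the functions $B\Lambda_B/\pi$ form an approximate identity, so
\[
 \int gk=\frac{\int g\varphi^2\Lambda_B}{\int f^2\Lambda_B}\longrightarrow1.
\]
Fix $B$ with $\int gk\ge\kappa$. The function $c_B\Lambda_Bf_{T-2B}^2$ has spectrum in $[-T,T]$. Its $L^1$-distance to $e^{-x/2}k(x)$ is at most $C\exp(-ce^{a(T-2B)})$, which is below $\exp(-e^{\alpha T})$ for large $T$. \qed

\subsection{Proof of Lemma~\ref{lem:bern}}\label{app:bern}

(i) Let $\mathcal H$ be the space of real Schwartz functions whose spectrum is compact and disjoint from $[-1,1]$. Suppose that $\int|x|\psi(x)\dd x\le\beta'\|\psi\|_1$ for all $\psi\in\mathcal H$. By the Hahn--Banach theorem, there is $r\in L^\infty$ with $\|r\|_\infty\le\beta'$ such that $|x|-r(x)$ annihilates $\mathcal H$. This tempered distribution has spectrum in $[-1,1]$. By the Paley--Wiener--Schwartz theorem, it agrees almost everywhere with an entire function of exponential type at most one. This contradicts \eqref{eq:beta}. So some $\psi\in\mathcal H$ satisfies $\int|x|\psi(x)\dd x>\beta'\|\psi\|_1$. Its even part does too, and it remains to normalize.

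(ii) Choose $f$ entire of type at most one with $||x|-f(x)|\le\beta''$ on $\R$, and put $f_A(x)=f((A-1)x)/(A-1)$. Fix a real, even Schwartz function $\phi$ with spectrum in $[-1,1]$ and $\phi(0)=\|\phi\|_\infty=1$. Define
\[
 q(x)=g(x)+\tfrac12|x|\phi(x),\qquad h=q-\tfrac12f_A\phi.
\]
Then $g-h=\frac12(f_A-|x|)\phi$ is bounded in modulus by $\beta''/\{2(A-1)\}$. Its integral against $\lambda-\tilde\lambda$ is thus at most $\beta''/(A-1)$ in modulus.

We have $q(x)=\cosh(x/2)+|x|\{\phi(x)/2-\sinh(x/2)/x\}$, where the function in braces is smooth, even and zero at the origin. Hence $q$ is twice continuously differentiable and $q''$ is absolutely continuous. By the definition of $q$, both $q$ and $q'''$ are integrable, so $|\F q(t)|\le C(1+|t|)^{-3}$.

The function $f_A\phi$ is entire of type at most $A$, and it is bounded in modulus by $(|x|+\beta'')|\phi(x)|$ on $\R$. Its Fourier transform is therefore bounded uniformly in $A$ and, by the Paley--Wiener theorem, vanishes outside $[-A,A]$. Consequently $|\F h|\le C$ everywhere and $|\F h(t)|\le C|t|^{-3}$ for $|t|>A$. Fourier inversion gives $|\int h\dd(\lambda-\tilde\lambda)|\le C(A\Delta+A^{-2})$. \qed

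\end{document}
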